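\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\lorc}{\lambda_{\mathrm{orc}}}

\title{Planned Test-Time Scaling with Few Branches:\\ Strict Separation and Exact Worst-Case Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planned test-time scaling (PTTS) assigns parallel attempts at a problem to complementary reasoning modes. \citet{wu} proved that it has a better error exponent than repeated sampling (RS). Their theorem lets the planner coordinate the entire budget $K$, and it compares against an RS policy that has collapsed onto one mode. We remove both restrictions. In the same model, we compare the \emph{best} RS policy with a planner that coordinates only $k$ attempts and is called independently $K/k$ times. We show that \textbf{two branches suffice}: barring an exact tie, whenever any amount of coordination improves on the best RS exponent, $k=2$ already does. We then determine \textbf{exactly which error rates are possible} at branching factor $k$, given the number of modes $d$ and the rate of full planning. In particular, the rates $\lambda_1$ of the best RS policy and $\lambda_\infty$ of full planning satisfy the sharp inequality $(1-\lambda_1)^{-1}\le(1-\lambda_\infty)^{-1}+d-1$. When success rates are at most $p$, we find the \textbf{optimal conversion factor between budgets} for every $k$, $d$ and $p$. Finally, for a fixed nondegenerate instance, we determine the loss in exponent at every $k$ up to constants.
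\end{abstract}

\section{Introduction}

A language model that often fails in one attempt may still succeed in one of many \citep{brown}. The chance that some attempt out of $K$ is correct, pass@$K$, depends on how the attempts are spread over different approaches. Repeated sampling leaves this spread to chance, while a planner can choose it.

\citet{wu} analyze this choice in a model with finitely many reasoning modes and hidden problem categories. Their main theorem (their Proposition~3) assumes that the unique pass@1-optimal mode has a unique worst category, on which another mode does better. It concludes that the best allocation of all $K$ attempts reduces the error at a strictly faster exponential rate than repeating that mode. The rate of the best relaxed allocation is also known exactly \citep{jeong}.

These results leave two questions open. First, an independent sampler can also mix modes, so a comparison with a single mode does not isolate the benefit of coordination. Second, the algorithm that Wu et al.\ evaluate plans only $k=4$ attempts at a time, and reaches $K=64$ by independent repetition. Their theorem concerns $k=K$.

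We study the rate $\lambda_k$ for which the best planner with \textbf{branching factor} $k$ has error $\Theta(\lambda_k^K)$. Here $k=1$ is the best RS policy, and $k\to\infty$ is full planning. The separation proved by Wu et al.\ turns out to hold already at $k=1$. Coordination gives a further gain, and we determine when it occurs and how large it can be.

We make three contributions. (1) We prove a strict separation between two-branch planning and every RS policy, under a condition that is necessary and sufficient when there are no ties (Proposition~\ref{prop:pairs}). (2) We find the exact worst-case cost of a finite branching factor, both in error rate (Proposition~\ref{prop:range}) and in budget (Proposition~\ref{prop:budget}). (3) We show that on a fixed instance this cost is governed by how well the optimal mode proportions are approximated by multiples of $1/k$ (Proposition~\ref{prop:instance}).

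\section{Related Work}

\mypara{Allocation across inference configurations.}
\citet{zhang} optimize pass@$K$ over allocations of samples to configurations, using a convex relaxation. \citet{orly} study this problem for temperatures, and \citet{iyengar} gives a criterion for when a second generator helps. Besides \citet{wu}, the closest result is Proposition~A.2 of \citet{jeong}. It shows that the relaxed optimum needs no more configurations than there are task types, and that its exponent tends to a maximin value. That value is our $-\ln\lambda_\infty$, and we do not claim it as new. These works allocate the whole budget at once, whereas we study plans of fixed size that are repeated independently.

\mypara{Independent and correlated sampling.}
Training a marginal policy for pass@$K$ \citep{chen,walder} motivates our stronger baseline. \citet{li} correlate samples while preserving their marginals, and give the union-bound ceiling on the resulting pass@$K$. For concave coverage objectives, \citet{barman} obtain tight approximation ratios by rounding. Such ratios concern the covered mass and do not determine how fast the uncovered mass decays.

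\mypara{Sampling and rounding techniques.}
Our planners are built from classical tools: antithetic sampling \citep{hammersley}, systematic sampling \citep{madow}, and pairwise dependent rounding \citep{deville,srinivasan,ageev}. Comparing RS with full planning amounts to comparing arithmetic with geometric means, and reverse inequalities between these means on a bounded interval are classical \citep{specht}. To our knowledge, the separation criterion and the sharp bounds derived here are new.

\section{Planning at a Fixed Branching Factor}

We set up the comparison in \S\ref{sec:model}, describe the results in \S\ref{sec:why}, and outline the planners in \S\ref{sec:inst}. Formal statements and complete proofs are in Appendix~\ref{app}.

\subsection{From Repeated Sampling to Repeated Planning}\label{sec:model}

We use the model of \citet{wu} and condition on the policy's observation. The hidden category $c$ lies in a finite set $\mathcal C$ and has posterior probability $\omega_c>0$. An attempt uses a mode $z$ from a finite set $\mathcal Z$. It succeeds with probability $R_{zc}$ and fails with probability $q_{zc}=1-R_{zc}$. Attempts are independent given the category and the modes. For a nonnegative vector $\mathbf x$, write $q_c^{\mathbf x}=\prod_z q_{zc}^{x_z}$, with $0^0=1$. An instance has \emph{size at most $d$} if $\min\{|\mathcal Z|,|\mathcal C|\}\le d$.

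\mypara{Repeated planning.}
Let $\mathcal A_k$ be the set of allocations $\bn\in\mathbb Z_{\ge0}^{\mathcal Z}$ with $\sum_z n_z=k$. A \emph{$k$-planner} is a distribution $P$ on $\mathcal A_k$. One call fails on category $c$ with probability $F_c(P)=\E_{\bN\sim P}\,q_c^{\bN}$. For a budget $K$, always a multiple of $k$, define
\[
\epsilon_{k,K}\triangleq\min_P\sum_c\omega_c\,F_c(P)^{K/k},
\qquad
\lambda_k\triangleq\Big(\min_P\max_c F_c(P)\Big)^{1/k}.
\]
Thus $\epsilon_{k,K}$ is the least error achievable with $K/k$ independent calls. It decays as $\lambda_k^K$ (Proposition~\ref{prop:rates}).

\mypara{The two extremes.}
The case $k=1$ is \emph{tuned RS}, the best independent sampler for budget $K$. For $k=K$ the objective is linear in $P$, so a single allocation is optimal. This is \emph{full planning}, and $\epsilon_{K,K}$ is the error $\epsilon^{\mathrm{ptts}}_K$ of Wu et al. Its rate is $\lambda_\infty=\lim_k\lambda_k$. An oracle that knew the category would achieve the rate $\lorc\triangleq\max_c\min_z q_{zc}$.

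\subsection{Why Few Branches Improve Pass@$K$}\label{sec:why}

\mypara{Strict separation.}
Call a mode \emph{improvable} if it has a unique worst category and another mode is strictly better on that category. Wu et al.\ assume that the pass@1-optimal mode $z^*$ is improvable, and prove $\lambda_\infty<\lambda_{\mathrm{rs}}\triangleq\max_c q_{z^*c}$. Their assumption in fact gives $\lambda_\infty\le\lambda_k\le\lambda_1<\lambda_{\mathrm{rs}}$ for every $k$. For the stronger baseline $\lambda_1$, we show that if $R$ has distinct entries, then
\[
\lambda_2<\lambda_1
\iff \lambda_\infty<\lambda_1
\iff \text{every mode is improvable}.
\]
When these conditions fail, tuned RS already has the oracle's rate.

\mypara{The cost of few branches.}
For $\lambda\in[0,1]$ and integers $j\ge0$, put $w_j=(d-1)(1-\lambda)\lambda^j$, and define
\begin{equation}\label{eq:Psi}
\Psi_{k,d}(\lambda)\triangleq\max_{0\le j<k}\ \frac{\lambda^j\,[1-(1-\lambda)(k-j)]+w_j}{1+w_j}.
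\end{equation}
Every instance of size at most $d$ satisfies
\[
\lambda_\infty^k\ \le\ \lambda_k^k\ \le\ \Psi_{k,d}(\lambda_\infty).
\]
No assumption on $R$ is needed, and \textbf{every value in this interval occurs}, for all $k$, $d$ and $\lambda_\infty$.

\mypara{Finite budgets.}
If all success rates are at most $p<1$, then $K$ attempts planned $k$ at a time are at least as good as $\lfloor\gamma K\rfloor$ fully planned attempts, where
\begin{equation}\label{eq:gamma}
\gamma\triangleq1-\frac1k\ \max_{j\in\{0,\dots,\min(k,d-1)\}}\big[\,j-d\,g(j/d)\,\big],
\qquad g(f)\triangleq\frac{\ln(1-pf)}{\ln(1-p)}.
\end{equation}
\textbf{No larger factor is valid}, for any $k$, $d$ and $p$. For example, with $d=8$ and $p=1/2$, the factor is about $0.74$, $0.83$ and $0.96$ at $k=1$, $4$ and $16$. Sixteen calls to a suitable $4$-planner then match or beat every plan of $53$ attempts.

\subsection{Instantiation}\label{sec:inst}

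\mypara{Antithetic pairs.}
Given an RS policy $\pi$ whose smallest positive entry is $t$, draw two modes from
\begin{equation}\label{eq:pair}
Q(z,\tilde z)=(1+t)\,\pi_z\pi_{\tilde z}-t\,\pi_z\mathbf 1\{z=\tilde z\}.
\end{equation}
This is a probability distribution with both marginals equal to $\pi$, and it repeats a mode no more often than independent sampling does. It gives the strict separation, after a small correction for at most one category.

\mypara{Inflated rounding.}
The sharp bounds start from the mode proportions of a full plan. Random rounding makes the number of attempts in each mode fluctuate, which raises the failure probability. We give each mode just enough extra expected attempts to compensate, and we bound the total of these extras exactly.

\mypara{The training reward.}
Our planners are chosen for the total budget. A planner $P$ that maximizes pass@$k$ instead satisfies $\omega_{\min}\max_cF_c(P)\le\epsilon_{k,k}\le\lambda_k^k$, where $\omega_{\min}=\min_c\omega_c$. Its rate under repetition is therefore at most $\omega_{\min}^{-1/k}\lambda_k$. For small $k$, it can lose to tuned RS (Appendix~\ref{app:eg}).

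\section{Conclusion}

In the mode-selection model, mixing modes and coordinating attempts give separate gains. Barring ties, coordination improves the exponent with two branches whenever it can improve it at all, and the worst-case loss from stopping at $k$ branches has a closed form. These results concern optimal planners with known success rates. We report no experiments, and we leave open whether reinforcement learning finds such planners.

\appendix
\section{Proofs of Propositions}\label{app}

We keep the notation of \S\ref{sec:model}. Throughout, $\alpha$ and $\pi$ are probability vectors on $\mathcal Z$. If a construction uses fewer than $k$ attempts, we assign the rest arbitrarily, which cannot increase any failure probability. The following assumption is used only in Result~2.

\begin{assumption}[No tie at the optimum]\label{ass}
No mode has failure probability exactly $\lambda_1$ on two different categories.
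\end{assumption}

\mypara{Result 1: Mixing modes already beats the collapsed policy.}
We first identify the rates. For positive $q$, the formula in (ii) is the maximin limit of \citet{jeong}. We include a short proof that also allows zero entries.

\begin{proposition}[Error rates]\label{prop:rates}
For every instance and every $k$:
\begin{enumerate}
\item[(i)] $\omega_{\min}\lambda_k^K\le\epsilon_{k,K}\le\lambda_k^K$.
\item[(ii)] The limit $\lambda_\infty$ exists and equals $\inf_\alpha\max_c q_c^\alpha$. Moreover, $\lorc\le\lambda_\infty\le\lambda_k\le\lambda_1$.
\item[(iii)] If a mode $z^*$ is improvable, then $\lambda_1<\max_c q_{z^*c}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i)} For each $P$, the sum defining $\epsilon_{k,K}$ lies between $\omega_{\min}\max_cF_c(P)^{K/k}$ and $\max_cF_c(P)^{K/k}$.

\emph{(ii)} If $P$ has mean $k\alpha$, then $F_c(P)\ge q_c^{k\alpha}$. This is trivial when the right side is zero, and is Jensen's inequality otherwise. So every $\lambda_k$ is at least the infimum. Conversely, for any $\alpha$ and $k>|\mathcal Z|$, the counts $\lceil(k-|\mathcal Z|)\alpha_z\rceil$ sum to at most $k$. Hence $\lambda_k^k\le(\max_c q_c^\alpha)^{k-|\mathcal Z|}$, which identifies the limit. Finally, $q_c^\alpha\ge\min_zq_{zc}$, and a $k$-planner may draw its modes independently.

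\emph{(iii)} Move a small probability from $z^*$ to a mode that is better on its worst category. The failure probability on that category strictly decreases, and the others stay strictly below $\max_cq_{z^*c}$.
\end{proof}

Taking $k=K$ in (i) shows that $(\epsilon_K^{\mathrm{ptts}})^{1/K}\to\lambda_\infty$. Parts (ii) and (iii) then recover the separation of \citet{wu}.

\mypara{Result 2: Two branches beat every independent sampler.}
We now replace the collapsed baseline by tuned RS, and full planning by any $k\ge2$.

\begin{proposition}[Strict separation from tuned RS]\label{prop:pairs}\leavevmode
\begin{enumerate}
\item[(i)] Suppose an optimal RS policy at budget $K$ uses two modes whose rows of $R$ differ. Then $\epsilon_{k,K}<\epsilon_{1,K}$ for every $k\ge2$ dividing $K$.
\item[(ii)] Under Assumption~\ref{ass}, the following are equivalent: (a) $\lambda_k<\lambda_1$ for every $k\ge2$; (b) $\lambda_\infty<\lambda_1$; (c) $\lorc<\lambda_1$. If $R$ has distinct entries, they are also equivalent to (d) every mode is improvable.
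\item[(iii)] For Lebesgue-almost every $R$ satisfying (d), $\lambda_{mk}<\lambda_k$ for all $k\ge1$ and $m\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $\pi$, let $\bar q_c$ and $\sigma_c^2$ be the mean and variance of $q_{zc}$ for $z\sim\pi$. Let $P_0$ draw two modes from \eqref{eq:pair} and $k-2$ further modes independently from $\pi$. Then
\begin{equation}\label{eq:var}
F_c(P_0)=\big[(1+t)\bar q_c^{\,2}-t(\bar q_c^{\,2}+\sigma_c^2)\big]\,\bar q_c^{\,k-2}=(\bar q_c^{\,2}-t\sigma_c^2)\,\bar q_c^{\,k-2}.
\end{equation}

\emph{(i)} Take $\pi$ to be the given policy. By \eqref{eq:var}, $F_c(P_0)\le\bar q_c^{\,k}$ for all $c$. Some category has $\sigma_c>0$, hence $\bar q_c>0$, and there the inequality is strict.

\emph{(ii)} Proposition~\ref{prop:rates} gives (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), so that $\lambda_1>0$, and let $\pi$ attain $\lambda_1$. By \eqref{eq:var}, $F_c(P_0)\le\lambda_1^k$. Equality requires $\bar q_c=\lambda_1$ and $\sigma_c=0$, that is, $q_{zc}=\lambda_1$ on the whole support of $\pi$. By Assumption~\ref{ass}, this happens for at most one category $c_0$. If there is none, (a) follows. Otherwise (c) supplies a mode $z_0$ with $q_{z_0c_0}<\lambda_1$. With a small positive probability, replace the output of $P_0$ by $k$ attempts in mode $z_0$. The failure probability on $c_0$ drops below $\lambda_1^k$, and the finitely many other strict inequalities persist. This proves (a).

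Now let the entries be distinct. If a mode $z$ is not improvable and $c$ is its worst category, then $\lambda_1\le q_{zc}=\min_{\tilde z}q_{\tilde zc}\le\lorc$. So (c) implies (d). For the converse we show
\begin{equation}\label{eq:orc}
\text{(d) implies }\lambda_k>\lorc,\quad\text{provided that $k=1$ or all $q_{zc}>0$.}
\end{equation}
Suppose $\lambda_k=\lorc$. Let $c$ attain $\lorc$, and let $z$ be the unique best mode for $c$. A planner $P$ attaining $\lambda_k$ has $F_c(P)\le q_{zc}^k$, which forces it to put all attempts on $z$. Hence $\max_{\tilde c}q_{z\tilde c}=\lambda_k=q_{zc}$. The worst category of $z$ is therefore $c$, so $z$ is not improvable.

\emph{(iii)} Discard a countable union of zero sets of nonzero polynomials. We may then assume that the entries of $q$ are positive and distinct, and that $q_c^{\bn}\ne q_{\tilde c}^{\bn}$ for all $c\ne\tilde c$ and all nonzero allocations $\bn$. Form a new instance whose modes are the elements $\bn\in\mathcal A_k$, with failure probabilities $q_c^{\bn}$. It satisfies Assumption~\ref{ass}. Its oracle rate is $\lorc^k$, and its rate at branching factor $m\ge1$ is $\lambda_{mk}^k$, because $\mathcal A_{mk}$ consists of the sums of $m$ elements of $\mathcal A_k$. By \eqref{eq:orc} it satisfies (c), so (a) gives the claim.
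\end{proof}

Assumption~\ref{ass} cannot simply be dropped. Take $n>k$ categories. Give each a specialist mode that always succeeds there and always fails elsewhere, and add one mode that fails with probability $1/n$ everywhere. An allocation in $\mathcal A_k$ with $j$ specialist attempts has failure probability at least $(1-j/n)\,n^{-(k-j)}\ge n^{-k}$, averaged uniformly over categories. Thus $\lambda_k=\lambda_1=1/n$, although $\lambda_\infty=0$.

\mypara{Result 3: The possible rates form an explicit interval.}
The next result says exactly how far $\lambda_k$ can be from $\lambda_\infty$.

\begin{proposition}[Exact range of rates]\label{prop:range}
Fix $k,d\ge1$ and $\lambda\in[0,1]$. Over all instances of size at most $d$ with $\lambda_\infty=\lambda$, the set of values of $\lambda_k^k$ is exactly $[\lambda^k,\Psi_{k,d}(\lambda)]$. In particular, if $\lambda_\infty<1$, then
\[
\frac1{1-\lambda_1}\le\frac1{1-\lambda_\infty}+d-1,
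\]
and equality is possible for every $d$ and $\lambda_\infty$.
\end{proposition}

We need two lemmas. The first is a standard sparsity fact, versions of which appear in \citet{jeong} and \citet{orly}. The second lets us add up the rounding costs of different modes without losing sharpness.

\begin{lemma}[Few modes suffice]\label{lem:sparse}
Suppose an instance has size at most $d$ and all $q_{zc}>0$. For every $\alpha$, some $\alpha'$ supported on at most $d$ modes satisfies $q_c^{\alpha'}\le q_c^\alpha$ for all $c$.
\end{lemma}

\begin{proof}
We may assume $|\mathcal C|\le d$. Minimize $\sum_zx_z$ over $\mathbf x\ge0$, subject to $\sum_zx_z\ln q_{zc}=\sum_z\alpha_z\ln q_{zc}$ for all $c$. A basic optimal solution has at most $d$ nonzero entries, and their sum is at most $1$. If it is nonzero, scale it up to a probability vector. If it is zero, then all $q_c^\alpha=1$ and any single mode works.
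\end{proof}

\begin{lemma}[Merging two modes]\label{lem:merge}
Let $\phi(s)=1-e^{-s}$ and $V(u)=1/\phi(1/u)$. For $u,u'>0$ and $s,s'\in[0,T]$, put $\bar s=(us+u's')/(u+u')$. Then
\[
V(u)\phi(s)+V(u')\phi(s')\le V(u+u')\phi(\bar s)+\phi(T).
\]
\end{lemma}

\begin{proof}
Put $a(u)=V(u)-u$, extended continuously by $a(0)=1$. We have $a\ge0$ because $\phi(1/u)\le1/u$. With $x=1/(2u)$, differentiation gives $V'(u)=(x/\sinh x)^2$, which is below $1$ and increasing in $u$. So $a$ is decreasing and convex, and therefore
\[
0\le a(u)-a(u+u')\le1-a(u').
\]
By symmetry assume $s\le s'$, so that $s\le\bar s\le T$. Then
\begin{align*}
a(u)\phi(s)+a(u')\phi(s')
&\le a(u+u')\phi(\bar s)+\big[a(u)-a(u+u')\big]\phi(\bar s)+a(u')\phi(T)\\
&\le a(u+u')\phi(\bar s)+\phi(T).
\end{align*}
Add the inequality $u\phi(s)+u'\phi(s')\le(u+u')\phi(\bar s)$, which holds because $\phi$ is concave.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
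For $\lambda\in[0,1]$, let $\ell_j(y)=\lambda^j[1-(1-\lambda)(y-j)]$ be the line through $(j,\lambda^j)$ and $(j+1,\lambda^{j+1})$. The sequence $(\lambda^n)$ is convex, so
\begin{equation}\label{eq:secant}
\lambda^n\ge\ell_j(n)\qquad\text{for all integers }n,j\ge0.
\end{equation}
Since $\ell_j\big(k-(d-1)(1-\eta)\big)=\ell_j(k)+w_j(1-\eta)$, definition \eqref{eq:Psi} says that
\begin{equation}\label{eq:fixed}
\eta\ge\Psi_{k,d}(\lambda)\iff\eta\ge\ell_j\big(k-(d-1)(1-\eta)\big)\ \text{ for all }0\le j<k.
\end{equation}
The bound $\lambda_k\ge\lambda_\infty$ is in Proposition~\ref{prop:rates}. Steps 1--4 prove the upper bound, and Step~5 shows that every value occurs.

\emph{Step 1: reduction.} The function $\Psi_{k,d}$ is continuous and $\Psi_{k,d}(1)=1$. It therefore suffices to prove $\lambda_k^k\le\eta\triangleq\Psi_{k,d}(\lambda)$ for each $\lambda\in(\lambda_\infty,1)$. Choose $\alpha$ with $q_c^\alpha<\lambda$ for all $c$. Raising the zero entries of $q$ slightly preserves these inequalities and cannot decrease $\lambda_k$, so assume all $q_{zc}>0$. By Lemma~\ref{lem:sparse}, we may assume that the support $S$ of $\alpha$ has at most $d$ elements.

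Every term in \eqref{eq:Psi} is below $1$, and the term $j=k-1$ equals $(\lambda^k+w_{k-1})/(1+w_{k-1})$. Hence $\lambda^k\le\eta<1$.

\emph{Step 2: target counts.} Put $T=-\ln\eta$ and $U=-1/\ln\lambda$, so that $0<TU\le k$. For $z\in S$, define
\[
u_z=\alpha_zU,\qquad j_z=\lceil Tu_z\rceil-1,\qquad s_z=T-j_z/u_z,\qquad f_z=V(u_z)\phi(s_z).
\]
Then $j_z\ge0$ and $0<s_z\le\min\{T,1/u_z\}$, so $0<f_z\le1$. If $N_z$ equals $j_z+1$ with probability $f_z$ and $j_z$ otherwise, then
\begin{equation}\label{eq:laplace}
\E\,e^{-N_z/u_z}=e^{-j_z/u_z}\big(1-f_z\,\phi(1/u_z)\big)=e^{-j_z/u_z-s_z}=\eta.
\end{equation}

\emph{Step 3: the counts fit in one plan.} Let $J=\sum_zj_z$. Since $j_z<Tu_z$, we have $J<TU\le k$. Apply Lemma~\ref{lem:merge} $|S|-1$ times to merge the pairs $(u_z,s_z)$. The final pair is $(U,\,T-J/U)$, so
\[
\sum_{z\in S}(j_z+f_z)\le y+(d-1)(1-\eta),
\qquad
y\triangleq J+V(U)\,\phi(T-J/U)=J+\frac{1-\eta\lambda^{-J}}{1-\lambda}.
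\]
Here $\ell_J(y)=\eta$ and $\ell_J$ is strictly decreasing. By \eqref{eq:fixed}, $y\le k-(d-1)(1-\eta)$. Thus $\sum_z(j_z+f_z)\le k$.

Now use systematic sampling. Place disjoint half-open intervals of lengths $j_z+f_z$ in $[0,k)$, and draw $\xi$ uniformly from $[0,1)$. Let $N_z$ count the points $\xi,\xi+1,\dots,\xi+k-1$ in the interval of $z$. Each $N_z$ has the law required in Step~2, and $\sum_zN_z\le k$ always.

\emph{Step 4: every category is covered.} Fix $c$ and put $h_z=-\ln q_{zc}$. From $q_c^\alpha\le\lambda$ we get $\sum_{z\in S}u_zh_z\ge1$. Hence there is a probability vector $\theta$ on $S$ with $\theta_z\le u_zh_z$. By convexity of the exponential,
\[
q_c^{\bN}\le\exp\Big(-\sum_{z\in S}\theta_zN_z/u_z\Big)\le\sum_{z\in S}\theta_z\,e^{-N_z/u_z}.
\]
By \eqref{eq:laplace}, the right side has expectation $\eta$. This proves $\lambda_k^k\le\eta$.

\emph{Step 5: attainment.} Fix $\lambda\in[0,1]$ and $\tau\in[\lambda,1]$, and let $\mathcal Z=\mathcal C=\{1,\dots,d\}$. Mode $1$ has $q_{11}=\lambda$ and $q_{1c}=\tau$ for $c\ge2$. Each mode $z\ge2$ has $q_{zz}=0$ and $q_{zc}=1$ for $c\ne z$. We always have $q_1^\alpha=\lambda^{\alpha_1}\ge\lambda$, while $q_c^\alpha=0$ for $c\ge2$ if $\alpha$ has full support. Letting $\alpha_1\to1$ gives $\lambda_\infty=\lambda$ for every $\tau$.

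Take $\tau=1$, and consider a planner attaining $\eta=\lambda_k^k$. For $z\ge2$ we have $\Pr[N_z=0]\le\eta$, so $\E N_z\ge1-\eta$. Hence $\E N_1\le k-(d-1)(1-\eta)$. By \eqref{eq:secant}, for every $j$,
\[
\eta\ge\E\lambda^{N_1}\ge\ell_j(\E N_1)\ge\ell_j\big(k-(d-1)(1-\eta)\big).
\]
By \eqref{eq:fixed} and the upper bound, $\lambda_k^k=\Psi_{k,d}(\lambda)$. At $\tau=\lambda$, mode $1$ alone gives $\lambda_k^k=\lambda^k$. Each $F_c(P)$ is $k$-Lipschitz in $\tau$, so $\lambda_k^k$ is continuous in $\tau$ and takes all intermediate values.

Finally, the case $k=1$ follows from $1-\Psi_{1,d}(\lambda)=(1-\lambda)/\big(1+(d-1)(1-\lambda)\big)$.
\end{proof}

The worst case has $d-1$ specialist modes that are each needed only once. A full plan pays for them once, while independent calls must keep paying for them.

\mypara{Result 4: Budgets convert at an explicit optimal factor.}
With bounded success rates, we can compare errors at every finite budget, with no dependence on $\omega$.

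\begin{proposition}[Optimal budget conversion]\label{prop:budget}
Fix $k,d\ge1$ and $p\in(0,1)$, and let $g$ and $\gamma$ be as in \eqref{eq:gamma}. Consider instances with all $R_{zc}\le p$.
\begin{enumerate}
\item[(i)] If the size is at most $d$, then $\epsilon_{k,K}\le\epsilon_B^{\mathrm{ptts}}$ for every integer $1\le B\le\gamma K$, and $\lambda_k\le\lambda_\infty^\gamma$.
\item[(ii)] There is a constant $C=C(d,p)$ such that, for every $K$, some instance of size at most $d$ has $\epsilon_B^{\mathrm{ptts}}<\epsilon_{k,K}$ for some $B\le\gamma K+C$.
\item[(iii)] For instances of any size and all $m\ge k$, we have $\lambda_k^k\le(\lambda_m^m)^{g(k/m)}$. Equality holds when $R$ is $p$ times the $m\times m$ identity matrix.
\end{enumerate}
\end{proposition}

The proof uses pairwise dependent rounding \citep{deville,srinivasan} in the following form.

\begin{lemma}[Rounding]\label{lem:round}
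Let $f_1,\dots,f_m\in[0,1]$ have integer sum $j$. There is a random $X\in\{0,1\}^m$ with $\sum_iX_i=j$ such that, for all $r_1,\dots,r_m\in[0,p]$,
\[
\E\prod_i(1-r_i)^{X_i}\le\prod_i(1-f_ir_i)\le\prod_i(1-r_i)^{g(f_i)}.
\]
\end{lemma}

\begin{proof}
Start from $x=f$. If $x$ is not integral, it has two fractional coordinates. Keeping their sum fixed, move to one of the two endpoints of the feasible segment in $[0,1]^m$, with probabilities that preserve the mean. This makes another coordinate integral. Along the segment, $\prod_i(1-x_ir_i)$ is a polynomial of degree at most two with nonpositive quadratic coefficient. It is therefore concave, and its expectation does not increase. Repeating this step proves the first inequality.

For the second, $g(f)\in[0,1]$, so $r\mapsto(1-r)^{g(f)}$ is concave. It agrees with $1-fr$ at $r=0$ and $r=p$, and hence is at least $1-fr$ in between.
\end{proof}

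\begin{proof}[Proof of Proposition~\ref{prop:budget}]
The function $g$ is convex and increasing, with $g(0)=0$ and $g(1)=1$. So $\psi(y)=\lfloor y\rfloor+g(y-\lfloor y\rfloor)$ is a continuous increasing bijection of $[0,\infty)$.

\emph{(i)} Let $\alpha$ be supported on at most $d$ modes. Choose $t>0$ such that the numbers $y_z=\psi^{-1}(t\alpha_z)$ sum to $k$. Their fractional parts $f_z$ sum to an integer $j\le\min(k,d-1)$. Pad the $f_z$ on the support with zeros to get $d$ terms. Convexity of $g$ then gives
\[
k-t=j-\sum_zg(f_z)\le j-d\,g(j/d)\le k(1-\gamma).
\]
Set $N_z=\lfloor y_z\rfloor+X_z$, with $X$ from Lemma~\ref{lem:round}. This defines a $k$-planner $P$ with
\begin{equation}\label{eq:sim}
F_c(P)\le\prod_zq_{zc}^{\psi(y_z)}=(q_c^\alpha)^t\le(q_c^\alpha)^{\gamma k}\qquad\text{for all }c.
\end{equation}
By Lemma~\ref{lem:sparse}, a planner with $F_c(P)\le(q_c^\alpha)^{\gamma k}$ for all $c$ exists for every $\alpha$, whatever its support. Taking the infimum over $\alpha$ gives $\lambda_k\le\lambda_\infty^\gamma$. Taking $\alpha=\bn/B$ for an optimal $\bn\in\mathcal A_B$ gives $F_c(P)^{K/k}\le q_c^{\bn}$, and we average over $c$.

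\emph{(ii)} Let $R$ be $p$ times the $d\times d$ identity, and let $j$ attain the maximum in \eqref{eq:gamma}. Put $y_1=k-j+j/d$ and $y_z=j/d$ for $z\ge2$. Then $\sum_zy_z=k$ and $\sum_z\psi(y_z)=\gamma k$. With $M=K/k$, choose
\[
\omega_z=(1-p)^{-M\psi(y_z)}/W,
\]
where $W$ normalizes the sum to $1$. Every $k$-planner $P$ has a mode $z$ with $\E N_z\le y_z$. For that mode, \eqref{eq:secant} with $\lambda=1-p$ gives
\[
F_z(P)=\E(1-p)^{N_z}\ge\ell_{\lfloor y_z\rfloor}(y_z)=(1-p)^{\psi(y_z)}.
\]
Thus $\epsilon_{k,K}\ge1/W$. Now let $b$ be the least integer with $d(1-p)^b<1$. The allocation $n_z=\lceil M\psi(y_z)\rceil+b$ has error at most $d(1-p)^b/W<1/W$, and it uses $B\le\gamma K+d(b+1)$ attempts.

\emph{(iii)} Draw $\bN$ from a planner attaining $\lambda_m$. Keep $k$ of its $m$ attempts, using Lemma~\ref{lem:round} with all $f_i=k/m$. The failure probability on $c$ is at most $\E\big[(q_c^{\bN})^{g(k/m)}\big]$, which is at most $(\lambda_m^m)^{g(k/m)}$ by Jensen's inequality.

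On the diagonal instance, using each mode once gives $\lambda_m^m\le1-p$. Every $k$-planner has a mode with $\E N_z\le k/m$, and $(1-p)^n\ge1-pn$ for integers $n\ge0$. Hence $\lambda_k^k\ge1-pk/m=(1-p)^{g(k/m)}$, which forces equality.
\end{proof}

With $k=1$, part (iii) shows that branching factor $m$ multiplies the exponent of tuned RS by at most $\ln(1-p)/\big(m\ln(1-p/m)\big)$. For small $p$ this is $1+\frac p2(1-\frac1m)+O(p^2)$. Coordination therefore adds little to the exponent when all success rates are small.

\mypara{Result 5: On a fixed instance, the loss is a rounding distance.}
Results~3 and~4 concern the worst instance. We now fix the instance and vary $k$.

\begin{proposition}[Loss on a fixed instance]\label{prop:instance}
Suppose all $q_{zc}>0$ and $\max_cq_c^\alpha$ has a unique minimizer $\alpha^*$. Let $\delta_k=\min_{\bn\in\mathcal A_k}\|\bn-k\alpha^*\|_\infty$. There are constants $C_1,C_2>0$, depending only on $R$, such that for all $k\ge1$,
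\[
C_1\,\frac{\delta_k}{k}\le\ln\frac{\lambda_k}{\lambda_\infty}\le C_2\,\frac{\delta_k}{k}.
\]
\end{proposition}

\begin{proof}
Put $h_{zc}=-\ln q_{zc}$, $v=-\ln\lambda_\infty$, and $D_c(\bn)=kv-\sum_zn_zh_{zc}$. Then
\[
\Lambda\triangleq(\lambda_k/\lambda_\infty)^k=\min_P\max_c\E\,e^{D_c(\bN)}.
\]
An allocation attaining $\delta_k$ has $D_c(\bn)\le\delta_k\sum_zh_{zc}$ for all $c$. This proves the upper bound.

Let $\mathcal T$ be the set of categories with $\sum_z\alpha_z^*h_{zc}=v$. We use strict complementarity for matrix games \citep{goldman}: the column player has an optimal strategy whose support is exactly the set of columns that yield the value against every optimal row strategy. Since $\alpha^*$ is unique, this gives a distribution $\mu$ with support $\mathcal T$ and $\sum_c\mu_ch_{zc}\le v$ for all $z$. In particular, $\sum_c\mu_cD_c(\bn)\ge0$ on $\mathcal A_k$.

The concave function $G(\alpha)=\min_{c\in\mathcal T}\sum_z\alpha_zh_{zc}$ agrees near $\alpha^*$ with the minimum over all categories. So $\alpha^*$ is its unique maximizer. Every vertex of the polytope $\{(\alpha,y):-1\le y\le G(\alpha)\}$ other than $(\alpha^*,v)$ thus has $y<v$. For some $\kappa\in(0,1]$, the inequality $v-y\ge\kappa\|\alpha-\alpha^*\|_\infty$ holds at all vertices, and so on the whole polytope. Consequently,
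\begin{equation}\label{eq:sharp}
\max_{c\in\mathcal T}D_c(\bn)\ge\kappa\,\|\bn-k\alpha^*\|_\infty\qquad\text{for all }\bn\in\mathcal A_k.
\end{equation}

Call $\bn$ \emph{far} if $\|\bn-k\alpha^*\|_\infty\ge1/2$. At most one allocation is not far. The function $e^x-1-x$ is nonnegative, and it is at least $x^2/2$ for $x\ge0$. With $\beta=\kappa^2\min_{c\in\mathcal T}\mu_c/8$, it follows from \eqref{eq:sharp} that
\[
\sum_c\mu_ce^{D_c(\bn)}\ge1+\sum_c\mu_c\big(e^{D_c(\bn)}-1-D_c(\bn)\big)\ge1+\beta\,\mathbf 1\{\bn\text{ is far}\}.
\]
Let $\rho$ be the probability that a planner attaining $\Lambda$ outputs a far allocation. Taking expectations gives $\Lambda\ge1+\beta\rho$. Applying \eqref{eq:sharp} to the allocation that is not far gives $\Lambda\ge(1-\rho)e^{\kappa\delta_k}$; this is trivial if no such allocation exists, since then $\rho=1$.

Put $x=\kappa\delta_k$. Rounding the entries of $k\alpha^*$ up or down shows that $\delta_k\le1$, so $x\le1$. If $\rho\ge x/4$, then $\Lambda\ge1+\beta x/4$. Otherwise $\Lambda\ge(1-x/4)(1+x)\ge1+x/2$. In both cases $\ln\Lambda\ge\beta x/8$, which is the lower bound.
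\end{proof}

If $\alpha^*$ is not a single mode, then $\delta_k+\delta_{k+1}$ is at least the sup-norm distance from $\alpha^*$ to the integer lattice, which is positive. The loss therefore has order exactly $1/k$ for at least one of any two consecutive branching factors. It vanishes exactly when $k\alpha^*$ is integral, so it need not be monotone in $k$.

\subsection{Closed-Form Rates in a Synthetic Example}\label{app:eg}

\mypara{Instantiation.}
We return to the example of \citet{wu}. It has two modes and two categories, with $\omega=(0.75,0.25)$, $q_{11}=q_{22}=0.6$ and $q_{12}=q_{21}=0.98$.

\mypara{Repeated planning in closed form.}
For the allocation $(n,k-n)$, the unweighted mean of the two failure probabilities is $\frac12(0.6^n\,0.98^{k-n}+0.98^n\,0.6^{k-n})$. This is convex in $n$ and symmetric about $k/2$, so the most balanced allocations minimize it. A fair choice among them attains this minimum on both categories. Hence
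\[
\lambda_k^k=\begin{cases}0.588^{k/2},&k\text{ even},\\ 0.79\cdot0.588^{(k-1)/2},&k\text{ odd}.\end{cases}
\]

\mypara{Comparison.}
Direct evaluation shows that the pass@4-optimal allocation is $(3,1)$. Repeating it gives the rate $(0.98^3\cdot0.6)^{1/4}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Policy & Rate $\lambda$ & Exponent $-\ln\lambda$\\
\midrule
Pass@1-optimal RS & 0.980 & 0.020\\
Pass@4-optimal plan, repeated & 0.867 & 0.143\\
Tuned RS ($k=1$) & 0.790 & 0.236\\
Best planner with $k=2$ & 0.767 & 0.266\\
Best planner with $k=3$ & 0.774 & 0.256\\
Full planning & 0.767 & 0.266\\
\bottomrule
\end{tabular}
\end{center}

In this example, independent mixing accounts for about $88\%$ of the gain in exponent between the first and last rows. Two coordinated branches obtain all of the rest.

\end{document}
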